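# The Optimal Speedup of Parallel Block Methods for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth nonconvex function of $n$ variable blocks, each of size $b$, is to be minimized together with a separable convex term. Parallel successive convex approximation gives a block to each of $q$ processors and lets it minimize a surrogate of the objective. We determine how much any such scheme can gain over serial block coordinate descent. In every round we let each processor see the entire restriction of the smooth function to one block, through a point of its choice. Up to absolute constants, the optimal number of rounds for reaching an $\epsilon$-stationary point is

$$
\frac{nL\Delta}{S\epsilon^2},\qquad S=\min\Big\{q,\ 1+\frac{nL}{L_{\nabla f}}+\frac{\ln q}{b}\Big\}.
$$

Here $L$ and $L_{\nabla f}$ are the block and global Lipschitz constants of the gradient, and $\Delta$ is the initial gap. The result covers randomized methods, every block size including scalar coordinates, and arbitrarily small $\epsilon$. It requires only that the total dimension exceed a constant multiple of $1+\ln q$.

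## 1 Introduction

We study the problem

$$
\min_x\ h(x)\triangleq f(x_1,\ldots,x_n)+\sum_{i=1}^n g_i(x_i)\qquad\text{s.t. } x_i\in\mathcal X_i,\ i=1,\ldots,n, \tag{1}
$$

in which $f$ is smooth but need not be convex, each $g_i$ is convex, and each $\mathcal X_i\subseteq\mathbb R^b$ is closed and convex. Randomized block coordinate descent (BCD) [2] finds an $\epsilon$-stationary point of (1) in $O(nL\Delta/\epsilon^2)$ serial updates [3].

Razaviyayn, Hong, Luo and Pang [1], building on work of Facchinei, Sagratella and Scutari (see [4]), combine two ways of improving on this. Their parallel successive convex approximation (PSCA) algorithm updates several blocks at once, and it admits surrogates that follow the objective more closely than a linearization does. With $q\le n$ processors, their nonconvex guarantee is of order $(n/q)L_{\nabla f}\Delta/\epsilon^2$ rounds. This leaves open how much can be gained from more processors, better surrogates, or a better selection rule.

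For structured convex problems, particular algorithms are known to speed up linearly until $q$ reaches a spectral or sparsity threshold [5, 6, 7]. These are upper bounds. On the other side, finding a stationary point takes $\Omega(L_{\nabla f}\Delta/\epsilon^2)$ full gradients [8], and as many parallel rounds [9], when the dimension is polynomial in $1/\epsilon$. The question of low dimension was pursued in [10, 11, 12]. For serial value and gradient queries, the order $\epsilon^{-2}$ has recently been established in every dimension at least seven [13], and up to logarithms in every dimension at least six [14]. Hardness in a fixed dimension is therefore known, with a much smaller dimension threshold than ours.

These lower bounds do not settle the complexity of block methods. They concern local oracles, whereas a surrogate may use the objective along a whole block. They also do not produce the factor $n$. The usual way to obtain that factor is to put an independent hard function in each block. This fails for scalar blocks, and $n$ exact block minimizations solve such an instance whatever the block size.

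This work makes the following contributions.

- **The optimal speedup.** We determine the round complexity up to absolute constants, jointly in $n,b,q,L,L_{\nabla f},\Delta$ and $\epsilon$ (Theorem 1). To our knowledge, the lower bound is new even for one processor and scalar coordinates.
- **Surrogates do not improve the worst case.** The lower bound allows any surrogate computed from block restrictions, exact block minimization, any selection rule, and unlimited memory. The matching algorithms use only partial gradients.
- **Optimality of PSCA.** With a longer step than the one in [1], randomized PSCA is optimal whenever $\ln q\le b(1+nL/L_{\nabla f})$. Beyond this range, a speculative version of serial BCD is optimal. In particular, for scalar blocks with $L_{\nabla f}\ge nL$, the best possible speedup is $\Theta(1+\ln q)$, even with free communication.
- **Derivative-free and subspace methods.** The same construction shows that randomized methods in $\mathbb R^N$ need $\Theta(NL_{\nabla f}\Delta/\epsilon^2)$ function values, and as many exact line searches (Corollary 1).

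Several ingredients have earlier sources. Hiding a solution at the end of a random path goes back to [15, 10, 11], and rotational invariance is a standard tool against adaptive queries [18]. Inequality (3) is an expected separable overapproximation in the sense of [6], for the sampling of [7]. Speculative execution was used for simulated annealing in [16], and short codes for rounded gradients appear in [17].

## 2 Parallel Successive Convex Approximation and the Block Oracle

Put $N=nb$ and $\mathcal X=\prod_i\mathcal X_i$, and let $0\in\mathcal X$ be the starting point. The function $f:\mathbb R^N\to\mathbb R$ is differentiable, and we assume:

- $\nabla f$ is $L_{\nabla f}$-Lipschitz.
- Each partial gradient $\nabla_i f$ is $L$-Lipschitz in $x_i$ when the other blocks are fixed, where $0<L\le L_{\nabla f}$.
- $h(0)-\inf_{\mathcal X}h\le\Delta$.

As in [1], stationarity is measured by a proximal gradient, which we scale by $L$:

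$$
\operatorname{prox}_i(w)=\arg\min_{x_i\in\mathcal X_i}\Big\{g_i(x_i)+\frac L2\|x_i-w\|^2\Big\},\qquad
\widetilde\nabla_i h(x)=L\Big(x_i-\operatorname{prox}_i\big(x_i-\nabla_i f(x)/L\big)\Big).
$$

A point is *$\epsilon$-stationary* if $\|\widetilde\nabla h(x)\|\le\epsilon$. When $g=0$ and $\mathcal X=\mathbb R^N$, we have $\widetilde\nabla h=\nabla f$.

A *block query* $(i,y)$ returns the whole function $f(\cdot,y_{-i}):\mathbb R^b\to\mathbb R$. A *$q$-processor method* makes $q$ block queries in each round, possibly at different points. Its queries and its output are arbitrary measurable functions of a random seed and the answers from earlier rounds. It knows $g$, $\mathcal X$ and all the constants.

In PSCA, block $i$ is given a surrogate $\widetilde f_i(\cdot,y)$ whose gradient at $y_i$ is $\nabla_i f(y)$. We take it to be $L$-strongly convex with a $3L$-Lipschitz gradient. Both examples in [1] qualify, and each is computed from one block query:

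- $\widetilde f_i(x_i,y)=\langle\nabla_i f(y),x_i-y_i\rangle+\frac L2\|x_i-y_i\|^2$;
- $\widetilde f_i(x_i,y)=f(x_i,y_{-i})+L\|x_i-y_i\|^2$.

> **Algorithm 1: PSCA [1] with one group of blocks per processor**
>
> Set $p=1/\lceil n/q\rceil$ and $x^0=0$. Divide the blocks into at most $q$ groups of at most $1/p$ blocks. For $s=0,1,\ldots$:
>
> 1. Each group independently selects at most one of its blocks, each with probability $p$.
> 2. For every selected $i$, compute $\widehat x_i^s=\arg\min_{x_i\in\mathcal X_i}\{\widetilde f_i(x_i,x^s)+g_i(x_i)\}$.
> 3. Set $x_i^{s+1}=x_i^s+\gamma(\widehat x_i^s-x_i^s)$ for these blocks, and keep the others.

Call (1) *coordinate-separable* if $g$ and $\mathcal X$ split over the $N$ scalar coordinates. This includes smooth problems, $\ell_1$ penalties, box constraints, and every instance with $b=1$. Let $T_\epsilon$ be the least number of rounds in which some $q$-processor method returns an $\epsilon$-stationary point with probability at least $1/2$, on every coordinate-separable instance satisfying our assumptions.

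**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $n\ge2$, $N\ge4000$, $1\le q\le e^{N/10}$ and $\epsilon^2\le cL\Delta$, then*

$$
c\,\frac{nL\Delta}{S\epsilon^2}\le T_\epsilon\le C\,\frac{nL\Delta}{S\epsilon^2},\qquad
S=\min\Big\{q,\ 1+\frac{nL}{L_{\nabla f}}+\frac{\ln q}{b}\Big\}.
$$

*The lower bound already holds for $g=0$ and $\mathcal X=\mathbb R^N$.*

Sections 3 and 4 prove the two inequalities. We have not optimized the constants, and the value of $c$ given by the proof is extremely small.

## 3 Complexity Analysis: Upper Bounds

### 3.1 Randomized PSCA

Our first bound does not need coordinate separability.

**Theorem 2.** *With $\gamma=L/(L+2pL_{\nabla f})$, Algorithm 1 satisfies*

$$
\frac1K\sum_{s<K}\mathbb E\|\widetilde\nabla h(x^s)\|^2\le\frac{50\big(\lceil n/q\rceil L+2L_{\nabla f}\big)\Delta}{K}.
$$

*If $q=1$, then $L_{\nabla f}$ may be replaced by $0$ in both formulas.*

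**Proof.** Condition on $x=x^s$, define $\widehat x_i$ for all blocks, and put $v=\widehat x-x$. The optimality condition for $\widehat x_i$ and strong convexity give

$$
\langle\nabla_i f(x),v_i\rangle+g_i(\widehat x_i)-g_i(x_i)\le-L\|v_i\|^2. \tag{2}
$$

Let $\xi$ be the random displacement made by one group, and let $\bar\xi$ be its mean. Since $\xi$ is supported on one block, for every fixed $z$ we have

$$
\mathbb Ef(z+\xi)\le f(z)+\langle\nabla f(z),\bar\xi\rangle+\frac L2\mathbb E\|\xi\|^2
\le f(z+\bar\xi)+\frac{L_{\nabla f}}2\|\bar\xi\|^2+\frac L2\mathbb E\|\xi\|^2 .
$$

The groups are independent, so we can replace their displacements by their means one at a time. The means sum to $p\gamma v$. Applying the descent lemma to $f(x+p\gamma v)$ then gives

$$
\mathbb Ef(x^{s+1})\le f(x)+p\gamma\langle\nabla f(x),v\rangle+\frac{p\gamma^2}{2}(L+2pL_{\nabla f})\|v\|^2. \tag{3}
$$

With a single group, the first inequality of the preceding display gives (3) without $L_{\nabla f}$. Combining (2), (3) and the convexity of the $g_i$, we obtain

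$$
\mathbb Eh(x^{s+1})\le h(x)-\tfrac12p\gamma L\|v\|^2 .
$$

Next, $\widehat x_i=\operatorname{prox}_i(\widehat x_i-\nabla\widetilde f_i(\widehat x_i,x)/L)$. By nonexpansiveness, this point is within $4\|v_i\|$ of $\operatorname{prox}_i(x_i-\nabla_i f(x)/L)$. Hence $\|\widetilde\nabla h(x)\|\le5L\|v\|$, and the expected decrease is at least $p\gamma\|\widetilde\nabla h(x)\|^2/(50L)$. Summing over $s$ proves the claim. ∎

### 3.2 Speculative Updates

The bound of Theorem 2 stops improving once $q$ passes $nL/L_{\nabla f}$. Further processors can instead be used to guess the next steps of a serial method.

**Theorem 3.** *Let (1) be coordinate-separable, let $q\ge2$, and put $K=\lceil16nL\Delta/\epsilon^2\rceil$. There is a $q$-processor method that uses at most $1+8Kb/\log_2q$ rounds and whose output satisfies $\mathbb E\|\widetilde\nabla h(x)\|^2\le\epsilon^2/2$.*

**Proof.** *A rounded serial method.* Draw independent uniform blocks $i_0,\ldots,i_{K-1}$ in advance, and put $\delta=\epsilon/(L\sqrt{8N})$. At step $s$, let $v^s=-\widetilde\nabla_{i_s}h(x^s)/L$. Round the entries of $v^s/\delta$ toward zero to obtain $z^s\in\mathbb Z^b$, and add $\delta z^s$ to block $i_s$.

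By block smoothness and separability, the change in $h$ is at most a sum of $b$ scalar proximal models. Each model $\phi$ is $L$-strongly convex, vanishes at $0$, and is minimized over its feasible interval at the corresponding entry $v$ of $v^s$. Thus $\phi(v)\le-Lv^2/2$. For $\lambda\in[0,1]$, convexity gives $\phi(\lambda v)\le-L(\lambda v)^2/2$. Step $s$ therefore lowers $h$ by at least $L\delta^2\|z^s\|^2/2$, and on every sample path

$$
\sum_{s<K}\|z^s\|_1\le\sum_{s<K}\|z^s\|^2\le\frac{2\Delta}{L\delta^2}\le Kb. \tag{4}
$$

Also, $\|v^s\|^2\le2\delta^2(\|z^s\|^2+b)$ and $\mathbb E\|\widetilde\nabla h(x^s)\|^2=nL^2\,\mathbb E\|v^s\|^2$. A uniformly chosen iterate $x^s$, $s<K$, thus satisfies

$$
\mathbb E\|\widetilde\nabla h(x^s)\|^2\le\frac{4nL\Delta}{K}+2NL^2\delta^2\le\frac{\epsilon^2}{2}.
$$

*Parallel simulation.* Give a step $z\in\mathbb Z^b$ the weight $b+\|z\|_1$, and put $w=\lfloor(\log_2q-1)/2\rfloor$. The integers have a prefix-free binary code in which $a$ takes at most $2(1+|a|)$ bits. Hence there are fewer than $2^{2w+1}\le q$ lists of steps with total weight at most $w$, counting the empty list.

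In each round, assign one processor to each list. It forms the point that would be reached if its list were the true continuation, and queries the next scheduled block there. Using these answers, we can follow the true trajectory until its accumulated weight exceeds $w$. Every round except the last therefore completes weight at least $w+1\ge\frac14\log_2q$. By (4), the total weight is at most $2Kb$. ∎

**Proof of the upper bound in Theorem 1.** Use the best of Theorem 2 with one processor, Theorem 2 with $q$ processors, and Theorem 3. In each case, return a random iterate and apply Markov's inequality. This takes $O(nL\Delta/(S'\epsilon^2))$ rounds, where

$$
S'=\max\Big\{1,\ \min\{q,nL/L_{\nabla f}\},\ \frac{\ln q}{b}\Big\}\ge\frac S3 .
$$

Rounding up to an integer is harmless, since $S'\le n$ and $\epsilon^2\le L\Delta$. ∎

## 4 Complexity Analysis: Lower Bounds

We first work with a more general oracle. Fix an integer $d\ge400$, put $D=4d+1$, and consider functions $F(t,y)$ on $\mathbb R\times\mathbb R^D$. A *$k$-query* names an affine subspace $V\subseteq\mathbb R^D$ of dimension at most $k$, and receives the restriction of $F$ to $\mathbb R\times V$.

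**Theorem 4.** *There is an absolute constant $C_0$ such that, for all $d\ge400$ and $T\ge4$, some random function $F$ has the following properties.*

- *For every realization, $\nabla F$ is $C_0$-Lipschitz and $F(0,0)-\inf F\le C_0T$.*
- *Let $0\le k\le2d+1$, $1\le q\le e^d$ and $\nu=1+\lfloor d/(q(k+1))\rfloor$. A method that makes at most $\nu T/4$ rounds of $q$ $k$-queries returns a point with $\|\nabla F\|<1/20$ with probability at most $1/5$.*

The idea is to view $t$ as time and subtract from the function $t$ a moving bump whose height grows at rate $2$. The $t$-derivative is then $+1$ outside the bump and $-1$ on its top, while on its side the $y$-gradient prevents stationarity. Stationary points occur only where the bump ends its journey.

The difficulty is that smoothness forces a tall bump to be wide, and a wide bump can be tracked with long steps. We therefore leave most of the height parked at a place that reveals nothing about the future, while a small bump travels on. Later the parked height is handed over without moving through space. Doing this on a doubly exponential sequence of scales costs only a constant factor.

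### 4.1 Construction

Put

$$
r_0=2^{256},\qquad r_{j+1}=r_j^{9/8},\qquad R_j=r_j^{17/16}.
$$

Comparing exponents shows that, for $j\ge1$,

$$
\sum_{i\le j}R_i\le2R_j,\qquad 2R_j+2r_j\le\frac{r_{j+1}}4,\qquad 9r_{j+3}\le r_{j-1}^2,\qquad \frac{15r_{j+3}}{r_{j+1}}\le\frac{r_{j+2}}{r_{j-1}}. \tag{5}
$$

Let $\beta_j=\lceil r_{j+3}/r_{j+2}\rceil$ for $j\ge2$. Let $J\ge2$ be the first index with $\beta_2\cdots\beta_J\ge T$, and lower $\beta_J$ to the least integer for which this remains true. Then $P=\beta_2\cdots\beta_J$ lies in $[T,2T]$.

Define $\chi(v)=1$ on $[0,1]$, $\chi(v)=\cos^2(\pi(v-1)/2)$ on $[1,2]$, and $\chi(v)=0$ for $v\ge2$. Its derivative is Lipschitz, and

$$
|\chi'|=\pi\sqrt{\chi(1-\chi)}\ge\min\{\chi,1-\chi\}. \tag{6}
$$

The *bump* with height $a$, center $z$ and radius $\rho$ is the function $y\mapsto a\chi(\|y-z\|/\rho)$.

At each time there is one *active* bump, whose height grows at rate $2$, and a finite collection of *parked* bumps. We use two operations. In each, $\theta=\sin^2(\pi v/2)$, where $v\in[0,1]$ is the fraction of the operation's duration that has elapsed.

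- **Move.** The center and radius of the active bump pass to new values by linear interpolation with parameter $\theta$.
- **Transfer.** A parked bump of initial height $A$ has height $(1-\theta)A$, and the active bump receives the extra height $\theta A$. Centers and radii stay fixed.

Parked bumps are otherwise constant.

A *tour of level $j$* with origin $z_0$ starts with an active bump of center $z_0$, radius $r_{j+1}$ and height $r_{j+1}$. A *level-$j$ move* of this tour draws a fresh uniform unit vector $u\in\mathbb R^D$, and moves the active bump to center $z_0+R_ju$ and radius $r_j$.

A tour of level $1$ is a single level-$1$ move of duration $r_4$. A tour of level $j\ge2$ repeats the following three steps $\beta_j$ times, and then makes one more level-$j$ move.

1. Make a level-$j$ move. Call its endpoint $e$.
2. Split the active bump into an active bump of height $r_j$ and a parked bump with the remaining height. Both have center $e$ and radius $r_j$. Run a tour of level $j-1$ with origin $e$.
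3. Transfer the bump parked in step 2. We call this a level-$j$ transfer.

For $j\ge2$, each level-$j$ move or transfer lasts $r_{j+1}$. All times, heights and radii are deterministic. Only the centers are random.

Let $H_j$ be the duration of a level-$j$ tour, and write $H=H_J$. Run a level-$J$ tour with origin $0$ during $[0,H]$, and let $W(t,\cdot)$ be the sum of the bumps present at time $t$. Let $e_*$ be the final center, and put $\kappa(t)=\int_0^t(1-|v|)_+\,dv$. Extend $W$ by

$$
W(t,y)=\begin{cases}
(r_{J+1}+2\kappa(t))\,\chi(\|y\|/r_{J+1})+2(t-\kappa(t)),&t<0,\\[2pt]
(r_{J+1}+2H+2\kappa(t-H))\,\chi(\|y-e_*\|/r_J),&t>H.
\end{cases}
$$

Finally, let $\psi(0)=0$ and $\psi'(v)=\min\{1,(v-r_{J+1}+1)_+\}$, and define

$$
F(t,y)=t-W(t,y)+\psi(\|y\|).
$$

### 4.2 Smoothness and Stationary Points

Below, $a,z,\rho$ are the parameters of the active bump, and dots denote time derivatives.

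**Lemma 1 (Scales).** *For $1\le j\le J$, the following hold.*

*(a) $H_j\le2r_4\beta_2\cdots\beta_j\le4r_{j+3}$. If $j<J$, then $H_j\ge r_{j+3}$.*

*(b) Throughout a level-$j$ tour, $z$ is within $2R_j$ of the tour's origin.*

*(c) During a level-$j$ move or transfer, $r_{j-1}\le\rho\le r_{j+1}\le a\le9r_{j+3}\le\rho^2$.*

*(d) During a move, $\|\dot z\|+2|\dot\rho|\le4$. During a transfer, $A\dot\theta\le a/\rho$, and the support of the active bump lies in the flat top of the bump being transferred.*

**Proof.** We have $H_1=r_4$ and $H_j=\beta_j(H_{j-1}+2r_{j+1})+r_{j+1}$. The lower bound in (a) follows by induction, and it implies

$$
H_j\le\beta_jH_{j-1}(1+3r_{j+1}/r_{j+2}).
$$

Moreover, $\beta_j\le(r_{j+3}/r_{j+2})(1+r_{j+2}/r_{j+3})$. Since $\sum_{i\ge0}r_i/r_{i+1}\le2^{-31}$, each of the two products of correction factors is at most $2$. This proves (a). Part (b) follows by induction, since the distance is at most $\sum_{i\le j}R_i$.

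The bumps belonging to a level-$j$ tour have total height $r_{j+1}$ plus twice the elapsed time, which is at most $9r_{j+3}$. During a level-$j$ move, all of this height is active. During a level-$j$ transfer, $\rho=r_{j-1}$ and $a\ge2H_{j-1}\ge r_{j+2}$. Together with (5), this gives (c).

A level-$j$ move displaces the center by at most $r_{j+1}/2$ and changes the radius by at most $r_{j+1}$. As $\dot\theta\le\pi/(2r_{j+1})$, the speed bound follows. In a transfer,

$$
A\dot\theta\le15r_{j+3}/r_{j+1}\le r_{j+2}/r_{j-1}\le a/\rho .
$$

The last assertion follows from (b) and $2R_{j-1}+2r_{j-1}\le r_j$. ∎

**Lemma 2 (Regularity).** *The gradient of $F$ is Lipschitz with an absolute constant, and $F(0,0)-\inf F\le5r_4T$.*

**Proof.** At a junction between operations, $\dot\theta=0$, so $\partial_tW=2\chi(\|y-z\|/\rho)$ on both sides. A split changes neither $W$ nor $(z,\rho)$. The derivatives also match at $t=0$ and $t=H$. Thus $F$ is $C^1$, and its gradient is locally Lipschitz during each operation. It suffices to bound the operator norm of the Hessian almost everywhere.

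By Lemma 1, $\dot z$ and $\dot\rho$ are $O(1)$. During a level-$j$ move, $\ddot z$ and $\ddot\rho$ are $O(1/r_{j+1})=O(1/\rho)$. On the support of the active bump, the map $(t,y)\mapsto(y-z)/\rho$ therefore has first derivatives $O(1/\rho)$ and second derivatives $O(1/\rho^2)$. The Hessian of the bump has norm

$$
O\big(a/\rho^2+|\dot a|/\rho+|\ddot a|\big).
$$

This is $O(1)$, because $a\le\rho^2$, $|\dot a|\le2+a/\rho$, and $\ddot a$ vanishes except in a transfer, where $|\ddot a|\le5A/r_{j+1}^2\le5$. The same bounds cover the bump being transferred, whose radius is larger.

There is at most one parked bump per level, so the constant ones contribute $O(\sum_jr_{j+3}/r_j^2)=O(1)$. The two extensions and the term $\psi(\|y\|)$ also have Hessians of norm $O(1)$.

For the gap, note that $F(0,0)=-r_{J+1}$. We have $W\le r_{J+1}+2t$ for $t\le H$, and $W\le r_{J+1}+2H+1$ for $t\ge H$. Hence the gap is at most $H+1\le2r_4P+1\le5r_4T$. ∎

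**Lemma 3 (Location of Stationary Points).** *If $\|\nabla F(t,y)\|<1/20$, then $\|y-e_*\|\le2r_J$.*

**Proof.** Let $t<0$. If $\|y\|\le r_{J+1}$, then $\partial_tF=-1$. Otherwise the radial derivative of $F$ is at least $1$. If $t>H$ and $\|y-e_*\|>2r_J$, then $\partial_tF=1$. It remains to exclude $0\le t\le H$.

Evaluate $\chi$ and $\chi'$ at $\|y-z\|/\rho$, and put $G=a|\chi'|/\rho$. The active bump contributes to $\nabla_yF$ a vector of length $G$ in the direction of $y-z$.

Every other nonzero contribution is a positive multiple of $y-e$, where $e$ is the center of a parked bump, or $e=0$ for the term $\psi$. By Lemma 1(b), $z$ lies in the flat central ball of that term, while $y$ lies outside it. So $\|y-e\|\ge\|z-e\|$, which gives $\langle y-e,y-z\rangle\ge0$. It follows that $\|\nabla_yF\|\ge G$.

Suppose that $G<1/20$. Since $a\ge\rho$, inequality (6) gives $\min\{\chi,1-\chi\}<1/20$.

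During a move, Lemma 1(d) gives $|\partial_tW-2\chi|\le4G$. Hence $|\partial_tF|\ge|1-2\chi|-4G\ge0.7$.

During a transfer, let $\bar\chi$ be the profile of the parked bump at $y$. Then

$$
\partial_tW=2\chi-A\dot\theta(\bar\chi-\chi),\qquad 0\le\bar\chi-\chi\le1-\chi .
$$

If $\chi<1/20$, then $\partial_tF\ge0.9$. If $1-\chi<1/20$, then (6) and Lemma 1(d) give $A\dot\theta(1-\chi)\le G$, so $\partial_tF\le-0.85$. In every case $\|\nabla F\|\ge1/20$. ∎

### 4.3 Progress per Round

**Lemma 4 (Small Ball Estimate).** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Suppose that an affine subspace $V$ of dimension at most $2d+1$ is chosen after observing at most $d$ adaptively chosen linear functionals of $u$. Then, for every $\eta>0$,*

$$
\Pr\big(\operatorname{dist}(u,V)\le\eta\big)\le(11\eta)^d .
$$

**Proof.** By orthogonalizing and padding, we may assume that the observations are $\xi_i=\langle w_i,u\rangle$ for $i\le d$, with orthonormal $w_i$. Once $V$ is known, choose orthonormal $w_{d+1},\ldots,w_{2d}$ perpendicular to the earlier vectors and to the direction space of $V$. Define $\xi_{d+1},\ldots,\xi_{2d}$ in the same way.

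Each $w_i$ depends only on the earlier $\xi$'s. Applying rotational invariance successively shows that $\xi$ has the law of the first $2d$ coordinates of $u$. Its density on the unit ball is

$$
\frac{\Gamma(D/2)}{\pi^d\,\Gamma(D/2-d)}(1-\|\xi\|^2)^{(D-2d-2)/2}\le\Big(\frac D{2\pi}\Big)^d .
$$

On the event in question, the last $d$ coordinates of $\xi$ are within $\eta$ of a point determined by the first $d$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So the probability is at most $(eD\eta/d)^d\le(11\eta)^d$. ∎

Number all moves $1,\ldots,M$ in order of time. Let move $m$ have random vector $u_m$, level $j_m$ and endpoint $e_m$, and set $e_0=0$, $j_0=J+1$. Move $m$ starts at center $e_{m-1}$ and radius $r_{j_{m-1}}$, and $|j_m-j_{m-1}|=1$. Define the closed balls and tubes

$$
\mathcal B_m=\{y:\|y-e_m\|\le2r_{j_m}\},\qquad \mathcal T_m=\operatorname{conv}(\mathcal B_{m-1}\cup\mathcal B_m).
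$$

A tour, together with its subtours, consists of consecutive moves $o+1,o+2,\ldots$, and its origin is $e_o$. We call $o$ its *origin index*. A level-$j$ tour contains at most $H_j\le r_{j-1}^2$ moves. By Lemma 1(b) and (5),

$$
\mathcal T_l\subseteq\mathcal B_o\quad\text{for every move $l$ of the tour or of its subtours.} \tag{7}
$$

Write $W=\sum_{m=0}^MW_m$ as follows. The term $W_0$ is the part with $t<0$. For $m\ge1$, $W_m$ consists of the active bump during move $m$ and all bumps that afterwards rest at $e_m$. It depends only on $u_1,\ldots,u_m$, and it vanishes for $y\notin\mathcal T_m$. Let $F_m$ be $F$ with the terms $W_l$, $l>m$, removed. Then

$$
\text{a query that misses every $\mathcal T_l$ with $l>m$ has the same answer for $F$ and $F_m$.} \tag{8}
$$

Fix the seed of the method, so that it is deterministic. Extend it arbitrarily so that it makes queries in every round, on every sequence of answers. Let $\sigma_m\in\{1,2,\ldots,\infty\}$ be the first round in which a query meets some $\mathcal T_l$ with $l\ge m$. Define

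$$
\tau_0=0,\qquad\tau_m=\min\{\sigma_m,\ \tau_{m-1}+\nu\}.
$$

Both sequences are nondecreasing. The $P$ moves of level $1$ are called *leaves*, and the last move is not a leaf. A leaf $m$ is *skipped* if $\sigma_{m+1}<\tau_m+\nu$. If it is not skipped, then $\tau_{m+1}=\tau_m+\nu$.

**Lemma 5 (Few Skips).** *Every leaf is skipped with probability at most $1/10$.*

**Proof.** Fix a leaf $m$ and condition on $u_1,\ldots,u_{m-1}$. Suppose that $m$ is skipped, and put $s=\sigma_{m+1}$. Let $l>m$ be the least index such that a query of round $s$ meets $\mathcal T_l$. We restrict the possible pairs $(l,s)$ and then take a union bound.

*Step 1: the possible tubes.* Put $j=j_l$, and let $o$ be the origin index of the level-$j$ tour that makes move $l$. If $o>m$, then (7) gives $\mathcal T_l\subseteq\mathcal B_o\subseteq\mathcal T_o$, contradicting the choice of $l$. Also $o\ne m$, since no tour starts at the endpoint of a leaf. Thus $o<m<l$, and this tour contains $m$.

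There is exactly one tour of each level containing $m$. So $j\ge2$, the index $o$ is determined by $j$, and there are at most $H_j$ choices of $l$ for each $j$.

*Step 2: the possible rounds.* Let $\omega_j$ be the first round in which the method, run against $F_{m-1}$, meets $\mathcal B_o$. This number is fixed by our conditioning.

In round $\sigma_m$, the true run meets $\mathcal T_m$ if $\sigma_m<s$, and it meets $\mathcal T_l$ if $\sigma_m=s$. Either way it meets $\mathcal B_o$, by (7). By (8), the two runs make the same queries through round $\sigma_m$. Hence $\omega_j\le\sigma_m\le s$, and the true run also meets $\mathcal B_o$ in round $\omega_j$. This gives $\tau_o\le\omega_j$, which is trivial when $o=0$. Therefore

$$
\omega_j\le s<\tau_m+\nu\le\omega_j+(m-o+1)\nu .
$$

There are at most $H_j\nu$ such rounds.

*Step 3: the information available.* For a fixed integer $s$, let $\mathcal Q_s$ be the list of queries made in round $s$ of the following hybrid run. Rounds up to $s-\nu$ are answered using $F_{m-1}$, and later rounds are answered using $F_m$. On the skip event we have $s-\nu<\sigma_m$ and $s=\sigma_{m+1}$. So by (8), $\mathcal Q_s$ is the true list of queries in that round.

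The list $\mathcal Q_s$ does not depend on $u_{m+1},\ldots,u_M$. Since $m$ is a leaf, every center in $W_m$ has the form $e_{m-1}+\theta R_1u_m$, and

$$
\|y-e_{m-1}-\theta R_1u_m\|^2=\|y-e_{m-1}\|^2-2\theta R_1\langle y-e_{m-1},u_m\rangle+\theta^2R_1^2 .
$$

A $k$-query to $F_m$ can thus be answered from $k+1$ linear functionals of $u_m$. Hence $\mathcal Q_s$ depends on $u_m$ only through at most $(\nu-1)q(k+1)\le d$ adaptively chosen linear functionals.

*Step 4: one query and one tube.* Fix $s$, a move $l>m$ of level $j$, and one position $V$ in the list $\mathcal Q_s$. We no longer assume the skip event. The tube $\mathcal T_l$ is the union, over $\theta\in[0,1]$, of the balls with center $z_\theta$ and radius $2\rho_\theta$, where

$$
z_\theta=(1-\theta)e_{l-1}+\theta e_l,\qquad\rho_\theta=(1-\theta)r_{j_{l-1}}+\theta r_{j}.
$$

We have $\|z_\theta-z_{\theta'}\|+2|\rho_\theta-\rho_{\theta'}|\le3r_{j+1}|\theta-\theta'|$. So the tube is covered by the balls with center $z_\theta$ and radius $3\rho_\theta$, for $\theta$ in a fixed grid of at most $r_{j+1}$ points.

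Expand $z_\theta$ as a linear combination of the $u$'s. The coefficient of $u_l$ is $\theta R_j$, and that of $u_{l-1}$ is at least $(1-\theta)R_{j_{l-1}}$. For one of these two vectors, call it $u$, we can therefore write

$$
z_\theta=\zeta+\lambda u,\qquad\lambda\ge\tfrac12r_{j-1}^{1/16}\rho_\theta ,
$$

where $\zeta$ does not involve $u$. The index of $u$ is at least $m$.

Condition on all the other random vectors. By Step 3, Lemma 4 applies to $u$ and the subspace $(V-\zeta)/\lambda$, and gives

$$
\Pr\big(\operatorname{dist}(z_\theta,V)\le3\rho_\theta\big)\le\big(66\,r_{j-1}^{-1/16}\big)^d\le r_{j-1}^{-d/32}.
$$

*Step 5: the union bound.* Summing over levels, tubes, rounds, queries and grid points, the skip probability is at most

$$
\sum_{j\ge2}H_j\cdot H_j\nu\cdot q\cdot r_{j+1}\cdot r_{j-1}^{-d/32}
\le\nu q\sum_{j\ge2}r_{j-1}^{6-d/32}
\le\nu q\sum_{j\ge2}r_{j-1}^{-d/64}
\le2\nu q\,16^{-d}.
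$$

Since $\nu q\le q+d\le2e^d$, this is less than $1/10$. ∎

**Proof of Theorem 4.** The first property is Lemma 2. For the second, append the $y$-part of the output as a query in one extra round. If the output has $\|\nabla F\|<1/20$, then this query lies in $\mathcal B_M$ by Lemma 3. In that case

$$
\sigma_M\le\nu T/4+1\le\nu P/2 .
$$

By Lemma 5 and Markov's inequality, with probability at least $4/5$ fewer than $P/2$ leaves are skipped. Then $\sigma_M\ge\tau_M>\nu P/2$, and the method fails. Averaging over the seed completes the proof. ∎

### 4.4 From Subspaces to Blocks

**Proof of the lower bound in Theorem 1.** Take an integer $d$ with $\max\{400,\ln q\}\le d\le N/9$, and put

$$
k=\min\{b,2d+1\},\qquad\mu=\Big\lfloor\frac{nk}{4d+2}\Big\rfloor\ge1 .
$$

List the first $k$ variables of each block, one block after another. Assign these $nk$ variables cyclically to the $4d+2$ coordinates of $(t,y)$. Every coordinate receives at least $\mu$ variables, and no two of them come from the same block.

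Let $U$ be the linear map that sets each coordinate equal to the sum of its variables, divided by the square root of their number. Then $UU^\top=I$. The columns $U_i$ belonging to block $i$ have rank at most $k$ and satisfy $\|U_i\|^2\le1/\mu$. Define

$$
\Lambda=\frac{\min\{L_{\nabla f},\mu L\}}{C_0},\qquad
T=\frac{\Lambda\Delta}{441\,C_0\epsilon^2},\qquad
f(x)=\frac{441\epsilon^2}{\Lambda}\,F\Big(\frac{\Lambda}{21\epsilon}Ux\Big).
$$

Since $\Lambda\ge L/C_0$, we have $T\ge4$ when $c$ is small enough.

The function $f$ has global Lipschitz constant at most $C_0\Lambda\le L_{\nabla f}$ for its gradient, block constant at most $C_0\Lambda/\mu\le L$, and gap at most $\Delta$. Also $\|\nabla f\|=21\epsilon\|\nabla F\|$, so an $\epsilon$-stationary point of $f$ gives a point with $\|\nabla F\|<1/20$. Every block query to $f$ can be answered by one $k$-query to $F$.

By Theorem 4, a method with at most $\nu T/4$ rounds succeeds with probability at most $1/5$ on some realization of $f$. Hence, for an absolute constant $c_1>0$,

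$$
T_\epsilon\ge c_1\min\{L_{\nabla f},\mu L\}\,\max\Big\{1,\frac{d}{2qb}\Big\}\frac{\Delta}{\epsilon^2}. \tag{9}
$$

We apply (9) with two values of $d$. Both are admissible because $N\ge4000$ and $\ln q\le N/10$.

- For $d=\lfloor N/9\rfloor\ge N/10$, it gives $T_\epsilon\ge c_1nL\Delta/(20q\epsilon^2)$.
- For $d=\max\{400,\lceil\ln q\rceil\}$, we have $\mu\ge nk/(8d+4)=\min\{nb/(8d+4),\,n/4\}$. So for absolute constants $c_2,c_3>0$,

$$
T_\epsilon\ge c_2\min\Big\{L_{\nabla f},\ nL,\ \frac{nLb}{1+\ln q}\Big\}\frac{\Delta}{\epsilon^2}
\ge\frac{c_3\,nL}{1+nL/L_{\nabla f}+(\ln q)/b}\cdot\frac{\Delta}{\epsilon^2}.
$$

The larger of these two bounds is at least $c\,nL\Delta/(S\epsilon^2)$. ∎

**Remark 1.** For $n\ge4$, the lower bound persists when $f$ is required to be $L/5$-strongly convex in every block. Indeed, $\mu\ge2$ in this case. Build $f$ with the constants $L/5$ and $L_{\nabla f}/5$, and add the known term $\frac{2L}{5}\|(I-U^\top U)x\|^2$. Its block Hessians lie between $\frac{2L}5I$ and $\frac{4L}5I$, so the sum has the required convexity and smoothness. The term is nonnegative and vanishes at $0$, and its gradient is orthogonal to $\nabla f$. It therefore neither increases the gap nor creates $\epsilon$-stationary points. Thus the bound holds even when every block subproblem is a well-conditioned convex problem.

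Since Theorem 4 allows subspaces in arbitrary position, it also applies without a fixed block structure.

**Corollary 1.** *Let $N\ge4000$, $0\le k\le N/5$, $1\le q\le e^{N/10}$ and $\epsilon^2\le cL_{\nabla f}\Delta$. Consider functions on $\mathbb R^N$ with $L_{\nabla f}$-Lipschitz gradient and gap at most $\Delta$. Suppose that in each round a randomized method receives the restrictions of $f$ to $q$ affine subspaces of dimension $k$ of its choice. The optimal number of rounds for finding an $\epsilon$-stationary point is*

$$
\Theta\Big(\Big(1+\frac{N}{q(k+1)}\Big)\frac{L_{\nabla f}\Delta}{\epsilon^2}\Big).
$$

**Proof.** For the lower bound, use the scaling above with $d=\lfloor N/9\rfloor$, $\Lambda=L_{\nabla f}/C_0$, and $U$ the projection onto the first $4d+2$ coordinates. Then $k\le2d+1$, and each query is answered by one $k$-query to $F$, so Theorem 4 applies.

For the upper bound, run gradient descent. If $k\ge1$, a gradient is assembled from $\lceil N/k\rceil$ queries. If $k=0$, finite differences recover it to any prescribed accuracy from $N+1$ values. ∎

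In particular, the case $q=1$, $k=0$ shows that the $O(NL_{\nabla f}\Delta/\epsilon^2)$ bound for gradient-free methods in [19] is optimal, and the case $k=1$ shows that exact line searches cannot improve it.

## References

[1] M. Razaviyayn, M. Hong, Z.-Q. Luo, J.-S. Pang. Parallel successive convex approximation for nonsmooth nonconvex optimization. *NIPS*, 2014. arXiv:1406.3665.

[2] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.

[3] A. Patrascu, I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61, 2015.

[4] F. Facchinei, G. Scutari, S. Sagratella. Parallel selective algorithms for nonconvex big data optimization. *IEEE Trans. Signal Process.* 63, 2015.

[5] J. Bradley, A. Kyrola, D. Bickson, C. Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. *ICML*, 2011.

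[6] P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. *Math. Program.* 156, 2016.

[7] P. Richtárik, M. Takáč. Distributed coordinate descent method for learning with big data. *JMLR* 17, 2016.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[9] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025. arXiv:2505.09045.

[10] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[11] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020. arXiv:2001.02968.

[12] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023. arXiv:2209.07513.

[13] Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689.

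[14] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

[15] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11, 1983.

[16] E. Witte, R. Chamberlain, M. Franklin. Parallel simulated annealing using speculative computation. *IEEE Trans. Parallel Distrib. Syst.* 2, 1991.

[17] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NIPS*, 2017.

[18] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[19] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
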